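# Convex Bodies on Which Slater's Condition Rules Out the S-Lemma for Smooth Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

For one nonzero, feasible quadratic inequality, Jeyakumar, Huy and Li showed that the S-lemma holds for every quadratic objective exactly when the Slater condition holds. We show that this condition can play the opposite role for smooth nonquadratic constraints. For each $n\ge3$, we construct a smooth strongly convex body in $\mathbb R^n$ such that every finite system of $C^\infty$ inequalities describing it and having a Slater point violates even the regularized S-lemma. Finite-dimensional cone constraints do not help. No such body exists in the plane, and for $n\ge4$ a second construction covers merely differentiable constraints. If the Slater condition is dropped, then one slack variable and $n+1$ smooth equations give the exact S-lemma on every smooth convex body. For $n\ge2$, this number is optimal in the worst case.

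**Key Words.** S-lemma, regularized S-lemma, Slater's condition, redundant constraints, duality gap, nonconvex quadratic optimization.

**AMS subject classification.** 90C26, 90C46, 52A20.

## 1 Introduction

A system $g_1(x)\le0,\dots,g_m(x)\le0$ with solution set $S\subset\mathbb R^n$ satisfies the S-lemma if, for each quadratic function $f$,
$$f\ge0\text{ on }S\iff(\exists\lambda\in\mathbb R^m_+)(\forall x\in\mathbb R^n)\ \ f(x)+\sum_i\lambda_ig_i(x)\ge0.\tag{1}$$
For one nonzero, feasible quadratic constraint, Jeyakumar, Huy and Li [7] proved that (1) is equivalent to the Slater condition. They also proved that a regularized version, with $\epsilon(\|x\|^2+1)$ added to the Lagrangian, holds without that condition.

These results have analogues for one quadratic equation [13], and quadratic systems that are exact for all objectives are studied in [2]. Criteria for a given objective and given nonquadratic constraints appear in [4, 5, 9]. When (1) fails, a standard remedy is to change the description of $S$. Redundant equations [1, 12] and second-order cone constraints [11] close the duality gap in important cases.

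In this paper, we ask how far this remedy extends the results of [7]. We take $S$ to be a smooth strongly convex body and allow any finite number of smooth constraints, chosen independently of $f$. In the plane, some such system always satisfies both (1) and the Slater condition (Theorem 3.1). In each dimension $n\ge3$, however, there is a body for which every $C^\infty$ system with a Slater point has a positive duality gap for some quadratic objective, and violates the regularized S-lemma (Theorem 3.2). For $n\ge4$, there is a body for which this holds for all differentiable systems (Theorem 3.3).

On the other hand, the obstruction disappears together with the Slater condition. For every smooth convex body, a single smooth inequality gives the regularized S-lemma, and $n+1$ smooth equations with one slack variable give the exact one (Theorem 4.1). For $n\ge2$, some smooth convex bodies need $n+1$ constraints (Theorem 4.2).

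The closest results known to us concern semidefinite representations. Positively curved, smooth, compact convex semialgebraic sets have such representations [6], which settles the case of linear objectives on them, while some convex semialgebraic sets have none [10]. The lower bounds of [10] rest on sums of squares. They do not apply here, since our constraints need not be algebraic, our cones are arbitrary, and the Lagrangian need only be nonnegative.

Our method is to restrict certificates to plane sections, much as they are restricted to lines in [8]. The bodies are built around quadratically parametrized surfaces, which classically carry a conic through each point in each direction. The Slater condition forces a finite-rank factorization of the multipliers along these conics, in the spirit of Yannakakis [14]. We exclude it by comparing orders of poles in one case and transcendence degrees in the other.

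Section 2 gives the definitions and two lemmas. Section 3 treats systems with a Slater point, and Section 4 treats systems without one.

## 2 Preliminaries

A quadratic function is a polynomial of degree at most two. We write $[\rho\le0]$ for the set on which $\rho\le0$. A *smooth convex body* is a compact convex set with nonempty interior and $C^\infty$ boundary. It is *strongly convex* if it equals $[\rho\le0]$, where $\rho$ is $C^\infty$ with positive definite Hessian on an open convex set. When $0\in\operatorname{int}S$, the gauge $r(x)=\inf\{t>0:x\in tS\}$ is $C^\infty$ away from the origin. We fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$.

Our lower bounds allow cone constraints and auxiliary variables. A *description* of $S$ consists of a closed convex cone $K\subset\mathbb R^m$ and maps $g:\mathbb R^n\times\mathbb R^k\to\mathbb R^m$ and $\sigma:\partial S\to\mathbb R^k$ such that
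$$S=\{x:(\exists s)\ g(x,s)\in-K\},\qquad g(p,\sigma(p))\in-K\quad(p\in\partial S).$$
It is *differentiable*, or $C^\infty$, if both $g$ and $\sigma$ are. Differentiability is in the Fréchet sense. An ordinary inequality system is the case $k=0$, $K=\mathbb R^m_+$.

A point $x$ is a *Slater point* if $g(x,s)\in-\operatorname{int}K$ for some $s$. For continuous $g$, these points form an open subset of $S$. Let $K^+=\{\lambda:\lambda^Ty\ge0\ \ \forall y\in K\}$. The description satisfies the *S-lemma* if, for each quadratic $f$ that is nonnegative on $S$,
$$(\exists\lambda\in K^+)(\forall x,s)\quad f(x)+\lambda^Tg(x,s)\ge0.$$
It satisfies the *regularized S-lemma* if, for each such $f$,
$$(\forall\epsilon>0)(\exists\lambda\in K^+)(\forall x,s)\quad f(x)+\lambda^Tg(x,s)+\epsilon(\|x\|^2+\|s\|^2+1)\ge0.$$

The first lemma is the standard smoothing of a maximum.

**Lemma 2.1** *Let $\rho_1,\dots,\rho_l$ be $C^\infty$ with positive definite Hessians on an open convex set. Suppose that $C=[\max_i\rho_i\le0]$ is compact and that $\max_i\rho_i<-\frac1{20}$ somewhere. Then there is a strongly convex body $S\subset C$ that coincides with $[\rho_i\le0]$ near each point where $\rho_i=0$ and $\rho_j<-\frac1{10}$ for all $j\ne i$. The construction is symmetric in the $\rho_i$.*

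**Proof.** Convolve $\max(t_1,\dots,t_l)$ in each variable with the same even $C^\infty$ probability density supported in $[-\frac1{20},\frac1{20}]$. The resulting function $M$ is smooth and convex, its gradient is a probability vector, and $\max\le M\le\max+\frac1{20}$. Moreover, $M=t_i$ whenever $t_i\ge t_j+\frac1{10}$ for all $j\ne i$. The function $\rho=M(\rho_1,\dots,\rho_l)$ satisfies $\nabla^2\rho\succeq\sum_i(\partial_iM)\nabla^2\rho_i\succ0$. Take $S=[\rho\le0]$. $\square$

The next lemma is the only place where our lower bounds use strict feasibility.

**Lemma 2.2** *Let a differentiable description of a smooth convex body $S$ satisfy the regularized S-lemma. Let $P(t)=P_0+tP_1+\kappa t^2d$, where $P_1,d$ are linearly independent and $\kappa>0$. Suppose that the plane*
$$\Pi=\{P(t)+qd:t,q\in\mathbb R\}$$
*contains a Slater point, and that $q\ge0$ on $S\cap\Pi$. Then there is $\lambda\in\mathbb R^m$ such that, at every point $p=P(t)\in\partial S$, the vector $\nu=D_xg(p,\sigma(p))^T\lambda$ is normal to $\partial S$ and satisfies $\nu^Td=-1$.*

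**Proof.** The numbers $t$ and $q+\kappa t^2$ are affine coordinates on $\Pi$. So $q$ is a quadratic function on $\Pi$, and we extend it to one on $\mathbb R^n$.

Let $0<\epsilon<1$. The compact set $S\cap[q+\epsilon\le0]$ misses $\Pi$. Hence the quadratic function $q+\epsilon+M\operatorname{dist}(\cdot,\Pi)^2$ is nonnegative on $S$ for large $M$. Restricting its regularized certificate to $\Pi$, we obtain $\lambda_\epsilon\in K^+$ with
$$q(x)+\lambda_\epsilon^Tg(x,s)+\epsilon(\|x\|^2+\|s\|^2+2)\ge0\qquad(x\in\Pi,\ s\in\mathbb R^k).$$
Choose $x_0\in\Pi$ and $s_0$ with $g(x_0,s_0)\in-\operatorname{int}K$. There is $c>0$ such that $\lambda^Tg(x_0,s_0)\le-c\|\lambda\|$ for all $\lambda\in K^+$. Thus the $\lambda_\epsilon$ are bounded. A cluster point $\lambda\in K^+$ as $\epsilon\to0$ gives $q+\varphi\ge0$ on $\Pi\times\mathbb R^k$, where $\varphi=\lambda^Tg$.

At $(p,\sigma(p))$ we have $q=0$ and $\varphi\le0$. So $\varphi$ vanishes there, and this point minimizes $q+\varphi$ on $\Pi\times\mathbb R^k$. Differentiating gives $1+\nu^Td=0$ and $\nabla_s\varphi=0$. Finally, the nonpositive function $x\mapsto\varphi(x,\sigma(x))$ on $\partial S$ has a maximum at $p$. By the chain rule and $\nabla_s\varphi=0$, the vector $\nu$ is normal to $\partial S$. $\square$

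## 3 S-Lemma and Duality under Slater's Condition

In this section, we determine the dimensions in which every strongly convex body has a $C^\infty$ description satisfying both the Slater condition and the S-lemma.

**Theorem 3.1** *(S-Lemma in the Plane) Every strongly convex body $S\subset\mathbb R^2$ is the solution set of a finite system of $C^\infty$ inequalities that satisfies (1) and holds strictly throughout $\operatorname{int}S$.*

**Proof.** Let $S=[\rho\le0]$ and $0\in\operatorname{int}S$. We use the following observation twice.

(∗) If a quadratic $f\ge0$ on $S$ vanishes together with its gradient at some $p\in S$, then $f\ge0$ on $\mathbb R^2$.

Indeed, its Hessian is nonnegative on an open half-plane of directions, and hence positive semidefinite.

*Step 1: Reduction to a compact set of objectives.* For $p\in\partial S$ and $v\ne0$, write
$$\rho(p+tv)=t\big(\nabla\rho(p)^Tv+t\,\theta(p,v,t)\big),$$
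with $\theta$ smooth and positive. The second factor has $t$-derivative $\int_0^1s\,v^T\nabla^2\rho(p+stv)v\,ds>0$. So its unique zero $b=b(p,v)$ is smooth in $(p,v)$. The line meets $S$ for $t$ between $0$ and $b$.

Put $\Psi_p(v)=\theta(p,v,b)$. This function is positive, smooth in $(p,v)$ and homogeneous of degree two in $v$. For a symmetric matrix $H$, let
$$f_{p,H}(x)=-\nabla\rho(p)^T(x-p)-(x-p)^TH(x-p).$$
Since $f_{p,H}(p+tv)=tb\Psi_p(v)-t^2v^THv$, and $b\ne0$ for all nontangent $v$,
$$f_{p,H}\ge0\text{ on }S\iff v^THv\le\Psi_p(v)\text{ for all }v\ne0.\tag{2}$$

Let $f\ge0$ on $S$ be quadratic, and let $p$ minimize it on $S$. By (∗), either $f\ge0$ everywhere, or $p\in\partial S$ and $f-f(p)$ is a positive multiple of some $f_{p,H}$. In the second case, add a nonnegative multiple of the identity to $H$ until equality holds in (2) at a unit vector $e$. Let $e'$ be a unit vector orthogonal to $e$, and put $\psi(\tau)=\Psi_p(e+\tau e')$. By tangency,
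$$(e+\tau e')^TH(e+\tau e')=\psi(0)+\psi'(0)\tau+\gamma\tau^2,\qquad\gamma\le\Psi_p(e').$$
There is $C$, independent of $p,e,e'$, such that $\psi(\tau)\ge\psi(0)+\psi'(0)\tau-C\tau^2$ for all $\tau$. This follows from Taylor's formula for $|\tau|\le1$ and from $\psi>0$ for $|\tau|\ge1$.

Replacing $\gamma$ by $\max(\gamma,-C)$ therefore preserves (2), adds a positive semidefinite matrix to $H$, and makes $\|H\|\le C'$ for a uniform constant $C'$. So $f$ is the sum of a globally nonnegative quadratic and a nonnegative multiple of a member of the compact set
$$\mathcal F=\{f_{p,H}:p\in\partial S,\ \|H\|\le C',\ f_{p,H}\ge0\text{ on }S\}.$$

*Step 2: Construction of the constraints.* For a quadratic $f$ and $N\in\mathbb N$, define
$$T_Nf(x)=f(x)-\chi(r(x))\,r(x)^Nf\big(x/r(x)\big).$$
This function is $C^\infty$, depends linearly on $f$, and vanishes on $\partial S$. The quotient $E_N(f,u,t)=T_Nf(tu)/(1-t)$ extends continuously to $u\in\partial S$, $0\le t\le1$, with
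$$E_N(f,u,1)=Nf(u)-\nabla f(u)^Tu.$$

Each $f\in\mathcal F$ takes negative values. By (∗), it is positive on $\operatorname{int}S$, and $\nabla f(u)^Tu<0$ at each of its zeros $u\in\partial S$. Hence, at each point of $\mathcal F\times\partial S\times[0,1]$, the sequence $E_N$ is nondecreasing and eventually positive. By compactness, some $E_N$ is positive on this whole set.

The quadratics $f$ with $E_N(f,\cdot,\cdot)>0$ form an open set containing $\mathcal F$. Covering $\mathcal F$ by finitely many small simplices, we find $f_1,\dots,f_m$ in this set whose convex hull contains $\mathcal F$. Put $g_i=-T_Nf_i$. Then $g_i<0$ on $\operatorname{int}S$ and $g_i=0$ on $\partial S$. If $f=\sum\lambda_if_i\in\mathcal F$ with $\lambda\ge0$, then
$$f+\sum_i\lambda_ig_i=\chi(r)\,r^Nf(x/r)\ge0\quad\text{on }\mathbb R^2.$$
By Step 1, every quadratic that is nonnegative on $S$ has multipliers. Applying this to an affine function that strictly separates a point $x\notin S$ from $S$ shows that some $g_i(x)>0$. So the solution set is exactly $S$. $\square$

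**Theorem 3.2** *(Failure in Dimension Three and Above) For each $n\ge3$, there is a strongly convex body $S\subset\mathbb R^n$ such that no $C^\infty$ description of $S$ with a Slater point satisfies the regularized S-lemma.*

**Proof.** *Step 1: The body.* Write $x=(u,y,z)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$. For $y>-\frac14$, put
$$\beta(y)=\frac{\sqrt{1+4y}-1}{2},\qquad F(x)=\|u\|^2+\beta(y)^2-z.$$
Then $\beta+\beta^2=y$, $(\beta^2)'=2\beta/(1+2\beta)<1$ and $(\beta^2)''>0$. It follows that $e^F$ has positive definite Hessian. The hypersurface $F=0$ is parametrized by
$$\Phi(u,v)=(u,\ v+v^2,\ \|u\|^2+v^2),\qquad v>-\tfrac12.$$
For $n=3$ it is part of a Steiner surface.

Apply Lemma 2.1 to $e^F-1$ and $64\|x\|^2-1$ on the ball $\|x\|<\frac14$. Both functions are less than $-\frac1{20}$ at $(0,0,\frac1{16})$. We obtain a strongly convex body $S\subset[F\le0]\cap\{\|x\|\le\frac18\}$ that coincides with $[F\le0]$ near the origin.

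*Step 2: The sections.* For a unit vector $e\in\mathbb R^{n-2}$ and $\tau\in\mathbb R$, let $d_\tau=(0,1,1+\tau^2)$ and
$$P_\tau(t)=\Phi(\tau te,t)=t(\tau e,1,0)+t^2d_\tau.$$
Let $\Pi_\tau$ be the plane of this parabola. If $P_\tau(t)+qd_\tau=(u,y,z)\in S$, then $t=y-z/(1+\tau^2)>-\frac12$, and so $F(P_\tau(t))=0$. Since $(\beta^2)'<1$, the function $F$ is strictly decreasing in the direction $d_\tau$. Hence $q\ge0$ on $S\cap\Pi_\tau$.

Suppose that a $C^\infty$ description of $S$ has a Slater point and satisfies the regularized S-lemma. By openness, it has a Slater point $(\omega e,y,z)$ with $\|e\|=1$, $\omega\ne0$ and $y\ne0$. Fix this $e$. The cubic equation
$$(y\tau-\omega)(1+\tau^2)=z\tau$$
has a real root $\tau$, and this root is nonzero. The Slater point then equals $\frac\omega\tau(\tau e,1,0)+\frac z{1+\tau^2}d_\tau\in\Pi_\tau$. By openness again, $\Pi_\tau$ contains a Slater point for all $\tau$ in an open interval $I$.

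*Step 3: The factorization.* For $\tau\in I$, let $\lambda(\tau)$ be given by Lemma 2.2. At $P_\tau(t)$ with $t$ small, the vector $\nu$ has the form $w\nabla F$. Its last coordinate gives $w=-\lambda(\tau)^T\partial_zg$. Moreover,
$$-1=w\,\nabla F^Td_\tau=-w\,\frac{1+\tau^2+2\tau^2t}{1+2t}.$$
Define a $C^\infty$ map $h$ from a neighbourhood of $(0,0)$ to $\mathbb R^m$ by
$$h(\omega,v)=-\frac{\partial_zg(p,\sigma(p))}{1+2v},\qquad p=\Phi(\omega e,v).$$
This map does not depend on $\tau$. For each $\tau\in I$ and all small $t$,
$$\lambda(\tau)^Th(\tau t,t)=\frac1{1+\tau^2+2\tau^2t}.\tag{3}$$

*Step 4: The contradiction.* The coefficient of $t^j$ in the Taylor expansion of $h(\tau t,t)$ at $t=0$ is a vector of polynomials $h_j\in\mathbb R[\tau]^m$. By (3),
$$\lambda(\tau)^Th_j(\tau)=\frac{(-2\tau^2)^j}{(1+\tau^2)^{j+1}}\qquad(\tau\in I,\ j\ge0).$$
The module $\mathbb R[\tau]^m$ is Noetherian. So there are $J\ge1$ and polynomials $c_j$ with $h_J=\sum_{j<J}c_jh_j$. Multiplying by $(1+\tau^2)^{J+1}\lambda(\tau)^T$, we get
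$$(-2\tau^2)^J=\sum_{j<J}c_j(\tau)(-2\tau^2)^j(1+\tau^2)^{J-j}\qquad(\tau\in I).$$
This is an identity of polynomials, and so it holds for complex $\tau$. At $\tau=\sqrt{-1}$ it reads $2^J=0$, a contradiction. $\square$

As a consequence, we obtain the following characterization.

**Corollary 3.1** *(S-Lemma and Duality) For $n\ge2$, the following statements are equivalent:*

(i) *Every strongly convex body in $\mathbb R^n$ is described by finitely many $C^\infty$ inequalities that have a Slater point and satisfy (1).*

(ii) *Every strongly convex body $S\subset\mathbb R^n$ has a $C^\infty$ description with a Slater point such that, for each quadratic $f$,*
$$\min_Sf=\sup_{\lambda\in K^+}\inf_{x,s}\{f(x)+\lambda^Tg(x,s)\}.$$

(iii) *Every strongly convex body in $\mathbb R^n$ has a $C^\infty$ description with a Slater point that satisfies the regularized S-lemma.*

(iv) $n=2$.

**Proof.** [(i) ⇒ (ii)] Apply (1) to $f-\min_Sf$ and use weak duality.

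[(ii) ⇒ (iii)] If $f\ge0$ on $S$ and $\epsilon>0$, then some $\lambda\in K^+$ gives $f+\lambda^Tg\ge-\epsilon$.

[(iii) ⇒ (iv) ⇒ (i)] These are Theorems 3.2 and 3.1. $\square$

The proof of Theorem 3.2 uses derivatives of all orders. With one more dimension, first derivatives suffice.

**Theorem 3.3** *(Differentiable Constraints) For each $n\ge4$, there is a strongly convex body $S\subset\mathbb R^n$ such that no differentiable description of $S$ with a Slater point satisfies the regularized S-lemma.*

**Proof.** *Step 1: The body.* There is a $C^\infty$ function $\theta_0$ on $\mathbb R^2$, with arbitrarily small $C^2$ norm, whose values on $\mathbb Q^2$ are algebraically independent over $\mathbb Q$. To see this, enumerate $\mathbb Q^2$ and take $\theta_0=\sum_j\epsilon_j\phi_j$. Here $\phi_j$ is a bump function equal to $1$ at the $j$th point and to $0$ at the earlier ones. Each $\epsilon_j$ need only avoid a countable set, so it can be as small as we please.

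Write $x=(u,v,y,z)\in\mathbb R^{n-3}\times\mathbb R^3$ and let $H=1101$. Put
$$U=\|u\|^2+v^2-H-z,\qquad V=\|u\|^2-v^2-y,\qquad\theta=\theta_0(\|u\|^2,v),$$
$$F=U+\theta V+\tfrac1{100}V^2,$$
and define
$$\rho_1=e^F-1,\quad\rho_2(x)=\rho_1(u,v,y,-z),\quad\rho_3=\|u\|^2+v^2+\Big(\frac y{10}\Big)^2+\Big(\frac z{10H}\Big)^2-1.$$

On the ellipsoid $\rho_3<1$ we have $|V|<17$. For $\theta=0$, the Hessian of $F$ in $(u,v,y)$ is therefore at least $\operatorname{diag}(I,1,0)+\frac1{50}\nabla V\nabla V^T$. This is uniformly positive definite, because $\partial_yV=-1$. Choose $\theta_0$ so small that positive definiteness persists and $|\theta|<1$. As $\partial_zF\equiv-1$, all three $\rho_i$ then have positive definite Hessians on this ellipsoid. They are all less than $-\frac1{20}$ at the origin.

Lemma 2.1 gives a strongly convex body $S$, symmetric under $z\mapsto-z$. At the points
$$\Phi(u,v)=(u,\ v,\ \|u\|^2-v^2,\ \|u\|^2+v^2-H),\qquad\|u\|^2+v^2<0.81,$$
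we have $U=V=0$ and $\rho_2,\rho_3<-\frac1{10}$. So $S$ coincides with $[F\le0]$ near them.

*Step 2: The sections.* Fix a unit vector $e\in\mathbb R^{n-3}$. To a line $L$ with equation $\omega=\xi+\tau v$ in the $(\omega,v)$-plane, associate
$$c=\frac{\tau^2-1}{\tau^2+1},\qquad d=(0,0,c,1),\qquad P(t)=\Phi\big((\xi+\tau t)e,t\big).$$
The coefficient of $t^2$ in $P$ is $(1+\tau^2)d$. Let $\Pi_L$ be the plane of this parabola. At $P(t)+qd$,
$$F=-q(1+c\theta)+\tfrac1{100}c^2q^2,\tag{4}$$
which is positive for $q<0$. Hence $q\ge0$ on $S\cap\Pi_L$.

Suppose that a differentiable description satisfies the regularized S-lemma and has a Slater point $x_0=(\omega e,v,y,z)$, where $\omega\ge0$ and $\|e\|=1$. After reflecting the description, we may assume that $z\ge0$. Since $\rho_3(x_0)\le0$, we have $U\le-1100$ and $|V|\le11$ at $x_0$.

Choose $\tau$ with $c=V/U$ and $\tau v\ge0$, and put $\xi=\omega-\tau v$. Then $x_0=P(v)-Ud\in\Pi_L$. Moreover, $0.98\le|\tau|\le1.02$ and $|\xi|\le\max(\omega,\tau v)\le1.02$. The distance $|\xi|/\sqrt{1+\tau^2}$ from the origin to $L$ is thus less than $0.9$.

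By openness, there are a square $Q$ in the disc $\omega^2+v^2<0.81$ and an open interval $I\not\ni0$ such that $\Pi_L$ contains a Slater point whenever $L$ meets $Q$ and $\tau\in I$. For each such line, Lemma 2.2 gives a vector $\lambda(L)$. Put $h(\omega,v)=-\partial_zg(p,\sigma(p))$ with $p=\Phi(\omega e,v)$. By (4), $\nabla F^Td=-(1+c\theta)$ on the parabola. As in the derivation of (3),
$$\lambda(L)^Th(\omega,v)=\frac1{1+c\,\theta_0(\omega^2,v)}\qquad\big((\omega,v)\in L\cap Q\big).\tag{5}$$

*Step 3: The contradiction.* Fix distinct rationals $\tau_0,\dots,\tau_m\in I$. The associated numbers $c_0,\dots,c_m$ are distinct rationals. For large $N$, the grid $Q\cap(N^{-1}\mathbb Z)^2$ has at least $\delta N^2$ points, where $\delta>0$ is fixed. Only $O(N)$ lines with these slopes meet the grid. The coordinates of their vectors $\lambda(L)$ generate a field $\mathbb F$ of transcendence degree $O(N)$ over $\mathbb Q$.

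Let $(\omega,v)$ be a grid point, and let $L_0,\dots,L_m$ be the lines through it with the chosen slopes. The $m+1$ vectors $\lambda(L_j)\in\mathbb F^m$ satisfy a nontrivial relation $\sum_j\mu_j\lambda(L_j)=0$ with $\mu_j\in\mathbb F$. By (5),
$$\sum_{j=0}^m\frac{\mu_j}{1+c_j\theta_0(\omega^2,v)}=0.$$
The rational functions $1/(1+c_jT)$ are linearly independent, so $\theta_0(\omega^2,v)$ is algebraic over $\mathbb F$. But the grid provides at least $\delta N^2/2$ algebraically independent numbers of this form. This is impossible for large $N$. $\square$

We do not know whether Theorem 3.3 holds for $n=3$. The following example shows that differentiability cannot be dropped in any dimension.

**Example 3.1** Let $S$ be strongly convex with $0\in\operatorname{int}S$, and put $\rho=r^2-1$. Then $\rho$ is $C^1$ and, as $\partial S$ is positively curved, $\mu I\preceq\nabla^2\rho\preceq MI$ away from the origin for some $0<\mu\le M$. The single convex constraint $g=\max(\rho/\mu,\rho/M)\le0$ has a Slater point and satisfies (1).

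Indeed, let $f\ge0$ on $S$ be quadratic, and let $x\in\operatorname{int}S$ and $y\notin S$. On the line through $x$ and $y$, parametrized by arc length,
$$\rho=\tfrac12\theta(t)(t-t_1)(t-t_2),\qquad\mu\le\theta\le M.$$
The classical S-lemma on this line gives $\kappa\ge0$ with $f+\frac\kappa2(t-t_1)(t-t_2)\ge0$. Hence $-f(y)/g(y)\le\kappa\le f(x)/|g(x)|$. So $\lambda=\inf_{\operatorname{int}S}f/|g|$ is a multiplier for $f$.

## 4 S-Lemma without Slater's Condition

In this section, we show that every smooth convex body, including those of Section 3, has short descriptions satisfying the regularized or the exact S-lemma once no Slater point is required.

**Theorem 4.1** *Let $S\subset\mathbb R^n$ be a smooth convex body.*

(i) *$S$ is the solution set of one $C^\infty$ inequality that satisfies the regularized S-lemma.*

(ii) *$S$ has a $C^\infty$ description by $n+1$ equations, with one auxiliary variable, that satisfies the S-lemma. The equations can be replaced by $n+2$ inequalities.*

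**Proof.** Both properties are invariant under translation, so assume that $0\in\operatorname{int}S$. Let $f(x)=x^TAx+a^Tx+\alpha$ be nonnegative on $S$.

(i) Let $\zeta$ be a nondecreasing $C^\infty$ function that vanishes exactly on $(-\infty,1]$, and put $g(x)=(\|x\|^2+1)\zeta(r(x))$. The closed set on which $f+\epsilon(\|x\|^2+1)\le0$ misses $S$, so $\zeta(r)$ has a positive lower bound on it. Since $f/(\|x\|^2+1)$ is bounded, every large $\lambda$ works.

(ii) The function $\tilde r=\chi(r)r+\frac12(1-\chi(r))$ is $C^\infty$ and positive. It satisfies $\tilde r\ge r$ and $[\tilde r\le1]=S$, and it equals $1$ on $\partial S$. Put $R(x,s)=\tilde r(x)+s^2$ and
$$g_0=R^2-1,\qquad g_j=x_j(R-1)\quad(1\le j\le n).$$
With $K=\{0\}$ and $\sigma=0$, this is a description of $S$. Since $x/R\in S$ for all $(x,s)$,
$$f(x)+\alpha g_0+\sum_ja_jg_j=x^TAx+R\,a^Tx+\alpha R^2=R^2f(x/R)\ge0.$$
For inequalities, use $g_j\le0$ for $0\le j\le n$ together with $-\sum_jg_j\le0$. $\square$

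**Theorem 4.2** *(Optimality of $n+1$) For each $n\ge2$, there is a smooth convex body $S\subset\mathbb R^n$ such that every differentiable description of $S$ satisfying the S-lemma has $m\ge n+1$.*

The body has flat pieces, so it is not strongly convex. The symmetry (6) below is a vector-valued relative of the identity by which Arnold and Tabachnikov [3] characterize ellipsoids.

**Proof.** Take at least $(n+1)(n+2)/2$ distinct unit vectors with $0$ in the interior of their convex hull. Perturb them slightly to vectors $u_j$ that are not all zeros of any one nonzero quadratic function. The points $p_j=u_j/\|u_j\|^2$ satisfy $u_i^Tp_j<1-\delta$ for $i\ne j$, with some $\delta\in(0,1)$.

Let $\psi$ be a convex, nonnegative $C^\infty$ function that vanishes exactly on $(-\infty,1-\delta]$, with $\psi(1)=1$. Put
$$S=\Big\{x:\sum_j\psi(u_j^Tx)\le1\Big\}.$$
This is a smooth convex body. The affine functions $\ell_j=1-u_j^Tx$ are nonnegative on it, and $\partial S$ contains a relatively open piece $F_j\ni p_j$ of each hyperplane $\ell_j=0$.

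Suppose that a differentiable description with $m\le n$ satisfies the S-lemma. Define a linear map $H_j$ from $\mathbb R^m$ to the functions on $F_j$ by
$$(H_j\lambda)(p)=\lambda^TD_xg(p,\sigma(p))\,p_j.$$
Let $\mathcal A$ be the space of affine functions. If $\ell\in\mathcal A$ is nonnegative on $S$ and $\lambda$ is a multiplier for $\ell_j\ell$, then the Lagrangian is minimized at $(p,\sigma(p))$ for every $p\in F_j$. Differentiating in the direction $(p_j,0)$ gives $H_j\lambda=\ell|_{F_j}$.

Such functions $\ell$ span $\mathcal A$, and $\mathcal A|_{F_j}$ has dimension $n$. So $m=n$, and $H_j$ is an isomorphism onto $\mathcal A|_{F_j}$. Define nonzero linear maps $R_j:\mathcal A\to\mathbb R^n$ by $R_j\ell=H_j^{-1}(\ell|_{F_j})$. Since one multiplier for $\ell_i\ell_j$ serves both $F_i$ and $F_j$,
$$R_i\ell_j=R_j\ell_i,\qquad R_j\ell_j=0.\tag{6}$$

By the choice of the $u_j$, no nonzero quadratic form on $\mathcal A$ vanishes at all the $\ell_j$. In particular, they include a basis, say $\ell_1,\dots,\ell_{n+1}$. Define a bilinear map $B:\mathcal A\times\mathcal A\to\mathbb R^n$ by $B(\ell_i,\cdot)=R_i$ for $i\le n+1$. By (6), $B$ is symmetric, and
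$$B(\ell_j,\ell_i)=R_i\ell_j=R_j\ell_i\qquad\text{for all }j\text{ and all }i\le n+1.$$
Thus $B(\ell_j,\cdot)=R_j$, and so $B(\ell_j,\ell_j)=0$, for every $j$. Each coordinate of $B$ therefore vanishes identically. This contradicts $R_j\ne0$. $\square$
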